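# The minimax cost of binning in density and hazard rate estimation for right censored data

Claude

*Autonomous unpublished manuscript*

Keywords: SURVIVAL DATA; HAZARD RATE; LIFE TABLE; WAVELET ESTIMATION; MINIMAX RISK

## Abstract

We determine, up to constant factors, the minimax mean integrated squared error (MISE) for estimating a hazard rate or a lifetime density when $n$ independently right censored observations are reduced to counts of failures and withdrawals in bins of equal width $\Delta$. Estimation is on a bounded interval, on which the hazard rate has a known upper bound and the probability of being at risk has a known positive lower bound. The hazard rate lies in a ball of the Besov space $B^s_{p,\infty}$, with $s>1/p$ below a fixed order. The risk is the sum of the classical rate, a resolution term and an explicit function of the ordered censoring probabilities of the bins. A multiwavelet estimator that discards heavily censored bins attains it for every $n$ and $\Delta$, without logarithmic loss and without knowledge of the smoothness or of the censoring distribution. We also find the minimax risk when the censoring distribution function has $\gamma\ge1$ derivatives in $L^r$. One estimator is optimal for all classes with $\gamma=1$ or $r\ge2$, and no other pair $(\gamma,r)$ can be added once sufficiently smooth hazard rates are allowed.

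## 1 Introduction

Survival data are often stored as a life table, which records how many subjects failed and how many were withdrawn in each of a number of time intervals. Registries and actuarial studies release their data in this form, and fast smoothing algorithms create such tables as a first step. In both cases one wants to know how much accuracy is lost, and how many intervals are enough.

Antoniadis, Grégoire and Nason (1999) applied a linear wavelet smoother at resolution $j$ to failure counts in bins of width $\Delta$. Their main theorem states that, if the subdensity $f^*$ of the observed failures has $m$ continuous derivatives, the MISE of the resulting estimator of $f^*$ is

$$\mathcal O(2^{-2jm})+\mathcal O(\Delta^2)+\mathcal O(2^j/n). \tag{1}$$

Dividing by an estimate of the probability of being at risk, they obtain the rate $n^{-2m/(2m+1)}$ for the hazard rate, using at least $n^{m/(2m+1)}$ bins and a resolution that depends on $m$.

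The first and last terms of (1) are now well understood when exact times are available. Li (2002) studied nonlinear wavelet estimators, and Huber and MacGibbon (2004) gave lower bounds. Brunel and Comte (2005) and Reynaud-Bouret (2006) obtained adaptive estimators, and Efromovich (2016) found the sharp constant on Sobolev classes. Less is known about the middle term. Koo and Kooperberg (2000) and Meister (2007) give rates for binned data without censoring. Breslow and Crowley (1974) showed that, under censoring, the actuarial estimator is generally inconsistent for fixed bins. Wang, Müller and Capra (1998) analysed the bias of particular life table smoothers. To our knowledge the minimax risk for a censored life table has not been determined. This paper determines its order.

Let $X_i$ and $C_i$, $1\le i\le n$, be the lifetimes and censoring times, and put $Z_i=\min(X_i,C_i)$ and $\delta_i=\mathbf I_{[X_i\le C_i]}$. We scale the interval of interest to $[0,1]$ and assume that:

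(i) the $X_i$ are positive and i.i.d., with hazard rate $\lambda\le M$ on $[0,1]$;

(ii) the $C_i$ are positive and i.i.d., with a cdf $G$, possibly discontinuous, such that $G(1)\le1-\eta$;

(iii) the two sequences are independent.

Write $\Lambda(t)=\int_0^t\lambda$, $S=e^{-\Lambda}$ and $f=\lambda S$. Then, on $[0,1]$,

$$y(t):=\mathbb P(Z_i>t)=S(t)\{1-G(t)\}\ge y_*:=\eta e^{-M},\qquad \lambda=f^*/y. \tag{2}$$

A table determines $y$ only at the ends of the bins. It does not show when the withdrawals occurred within a bin, and this uncertainty about the denominator of (2) remains however large $n$ is.

Suppose for illustration that $\lambda$ lies in a Hölder ball of order $s$. Let $w_1\ge w_2\ge\cdots$ bound the ordered probabilities that $G$ gives to the bins. We prove that the minimax MISE, for $\lambda$ and for $f$, is of order

$$n^{-2s/(2s+1)}+\Delta^{2s}+\Delta\sum_k\min\{w_k,(k\Delta)^s\}^2 .$$

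Over all censoring distributions the last term is at worst of order $\Delta^{(2s+1)/(s+1)}$. If instead $G$ lies in a Hölder ball of order $\gamma\ge1$, the last term is replaced by $\Delta^{2\gamma}$. Thus, for $s>1$, the order $\Delta^2$ in (1) is right for the hazard rate when the censoring density is merely bounded. It can be improved when $G$ is smoother, and it is unattainable when $G$ is arbitrary.

The main estimator is computed in three steps.

**Step 1** Interpolate the counts to a high order and form the ratio in (2).

**Step 2** Delete the most heavily censored parts of the time axis, and fit a multiwavelet tree to the rest.

**Step 3** Choose how much to delete by comparing successive fits.

The tools in these steps have precedents. Step 1 uses average interpolation (Donoho, 1993). Step 2 uses dyadic tree selection (Birman and Solomyak, 1967; Donoho, 1997), a penalization argument of the type in Barron, Birgé and Massart (1999), and a Calderón–Zygmund stopping rule. Step 3 is the method of Lepski (1991). There is also an analogy with density estimation under Huber contamination. In that model Uppal, Singh and Póczos (2020) obtained the exponent $\theta$ of (4) below for $r=1$, and Liu and Gao (2019) showed that adaptation can be impossible.

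Section 2 defines the estimators and states the results. Section 3 gives examples, and the proofs are collected in the appendix.

## 2 Estimation of the hazard rate function

### 2.1 Notation and model set-up

Let $K=2^N$, $\Delta=1/K$ and $J_k=((k-1)\Delta,k\Delta]$. The data are

$$D_k=\#\{i:Z_i\in J_k,\ \delta_i=1\},\qquad W_k=\#\{i:Z_i\in J_k,\ \delta_i=0\},\qquad k=1,\dots,K.$$

An *estimator* is any function of these counts. The norm of $L^r[0,1]$ is $\|\cdot\|_r$, and $\|\cdot\|=\|\cdot\|_2$. A set as subscript indicates the $L^2$ norm or inner product on that set. The $L^p$ modulus of smoothness of order $k$ on $[0,1]$ is $\omega_k(g,t)_p$.

Fix $M>0$, $0<\eta<1$ and an integer $q\ge1$. For $1\le p\le\infty$, $1/p<s<q$ and $R>0$, let $\mathcal H=\mathcal H(s,p,R)$ be the set of continuous $\lambda:[0,1]\to[0,M]$ with $\omega_q(\lambda,t)_p\le Rt^s$ for all $t>0$. Put

$$\sigma=s-1/p,\qquad s'=\min(s,\sigma+1/2),\qquad \rho_0^2=n^{-2s/(2s+1)}+\Delta^{2s'} .$$

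Let $\mathcal G$ be the set of all $G$ satisfying (ii). We consider two kinds of subclass.

A *profile* is a vector $w_1\ge\dots\ge w_K\ge0$ with sum at most 1. The profile $w(G)$ of $G$ is the decreasing rearrangement of the probabilities $G(J_k)$. Define

$$\mathcal G[w]=\{G\in\mathcal G:w_k(G)\le w_k\text{ for all }k\},\qquad \Omega(w)=\Delta\sum_{k=1}^K\min\{w_k,(k\Delta)^\sigma\}^2. \tag{3}$$

For $1\le\gamma\le q$, $1\le r\le\infty$ and $Q>0$, let $\mathcal G(\gamma,r,Q)$ consist of the $G\in\mathcal G$ with $\omega_{\lceil\gamma\rceil}(G,t)_r\le Qt^\gamma$ for all $t>0$. We require continuity on $[0,1]$ unless $\gamma=r=1$. Then $\mathcal G(1,1,1)=\mathcal G$. For $r>1$, the class $\mathcal G(1,r,Q)$ consists of the $G\in\mathcal G$ having a density with $\|G'\|_r\le Q$. Put

$$\theta=\min\Big\{1,\frac{\sigma+1/2}{\sigma+1/r}\Big\}. \tag{4}$$

For $\mathcal C\subset\mathcal G$ the minimax risk is

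$$\mathcal R(\mathcal C)=\inf_{\hat\lambda}\ \sup_{\lambda\in\mathcal H,\,G\in\mathcal C}\mathbb E\|\hat\lambda-\lambda\|^2 .$$

A constant is *structural* if it depends only on $q,M,\eta$. Generic structural constants are written $C_*,c_*$. The constants $C,c$, and those implied by $\asymp$, may also depend on the parameters $s,p,R,\gamma,r,Q$. None depends on $n,K,w,\lambda$ or $G$.

For a dyadic interval $I$, let $e_I(g)$ be the error of best uniform approximation of $g$, on the closure of $I$, by polynomials of degree less than $q$.

**Lemma 1**
Let $g$ be continuous with $\omega_q(g,t)_p\le Rt^s$ for all $t>0$, where $1/p<s\le q$. Then, for $j\ge0$,

$$\Big(\sum_{|I|=2^{-j}}e_I(g)^p\Big)^{1/p}\le C2^{-j\sigma},$$

with a maximum if $p=\infty$. In particular, $e_I(g)\le C|I|^\sigma$ and $2^{-j}\sum_{|I|=2^{-j}}e_I(g)^2\le C2^{-2js'}$.

### 2.2 Estimating the subdensity and the probability of being at risk

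Let $d$ be the smallest power of 2 with $d\ge q^2+q$. If $K>n/\log^2n$, we first merge adjacent bins until this is no longer so. If $n<3$, or fewer than $d$ bins remain, our estimators are zero. In the constructions and in Lemmas 2–4 we therefore assume $n\geq3$ and $d\le K\le n/\log^2n$. We write $z_n=n^{-1/2}\log n$, so that $z_n\le C\rho_0$.

A *block* $B$ is a dyadic interval of length $d\Delta$. Let $\chi_k$ vanish outside the block containing $J_k$. On that block, let it be the polynomial of degree less than $d$ whose integral is 1 over $J_k$ and 0 over the other bins. Let $\mathcal I$ denote Lagrange interpolation at the $d+1$ grid points of each closed block. The table gives the empirical version of $y$ at these points, namely $y_n(k\Delta)=1-n^{-1}\sum_{l\le k}(D_l+W_l)$. Our raw estimates are

$$\tilde f^*=\frac1n\sum_kD_k\chi_k,\qquad \tilde y=\max(\mathcal Iy_n,y_*),\qquad \tilde\lambda=\tilde f^*/\tilde y .$$

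Put $\hat v_B=n^{-1}\sum_{J_k\subset B}W_k$ and $v_B=\mathbb E\hat v_B=\int_BS\,dG$. Let $\hat v$, $v$ and $e_G$ be the step functions equal on $B$ to $\hat v_B$, $v_B$ and $e_B(G)$. Since $G$ is monotone,

$$e_B(G)\le G(B)\le e^Mv_B,\qquad v_B\le G(B). \tag{5}$$

### 2.3 Smoothing with some blocks deleted

A *partition* $\mathcal P$ is a partition of $(0,1]$ into $|\mathcal P|$ dyadic intervals, called cells, of length at least $d\Delta$. Let $V_{\mathcal P}$ be the space of functions that are polynomials of degree less than $q$ on each cell. It is spanned by the global polynomials of that degree and a tree of the multiwavelets of Alpert (1993). The seminorm

$$\mathcal A(g,\mathcal P)=\Big\{\sum_{I\in\mathcal P}|I|\,e_I(g)^2\Big\}^{1/2}$$

bounds the $L^2$ distance from $g$ to $V_{\mathcal P}$, and does not increase under refinement.

Given a measurable set $E$ with $|E|\le1/2$, call $\mathcal P$ *$E$-admissible* if $|I\cap E|\le|I|/2$ for every cell. The common refinement of two such partitions is $E$-admissible, since each of its cells belongs to one of them. We write $\Pi_{\mathcal P,E}$ for the orthogonal projection onto $V_{\mathcal P}$ in $L^2(E^c)$, and omit $E$ when it is empty.

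**Lemma 2**
(a) Every $\lambda\in\mathcal H$ has a partition with $|\mathcal P|/n+\mathcal A(\lambda,\mathcal P)^2\le C\rho_0^2$.

(b) If $|E|\le1/2$, then for every $\mathcal P$ there is an $E$-admissible $\mathcal P'$ with $|\mathcal P'|\le|\mathcal P|$ such that, for all bounded $g$,

$$\mathcal A(g,\mathcal P')^2\le\mathcal A(g,\mathcal P)^2+4|E|\sup_{|I|\le4|E|}e_I(g)^2 .$$

(c) If $\mathcal P$ is $E$-admissible, $U\in V_{\mathcal P}$ and $I\in\mathcal P$, then $|I|\sup_IU^2\le C_*\int_{I\setminus E}U^2$. In particular $\|U\|\le C_*\|U\|_{E^c}$.

For $0\le i\le\log_2n$, form $E_i$ by taking blocks in decreasing order of $\hat v_B$ and stopping as soon as

$$\|\hat v\|_{E_i^c}\le2^{-i}.$$

Thus $E_0$ is empty. Here and below, ties are broken by a fixed rule.

**Lemma 3**
There is a structural constant $\kappa_0$ with the following property. For $\lambda\in\mathcal H$ and $G\in\mathcal G$ there is an event $\mathcal E$, of probability at least $1-C_*/n$, on which:

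(a) $\|\hat v-v\|_\infty\le z_n$;

(b) $\tilde\lambda=\lambda+b_1+b_2+\xi$, where $|b_1|\le C_*e_G$ and $\|b_2\|\le C\rho_0$;

(c) $\|\Pi_{\mathcal P,E}\,\xi\|_{E^c}^2\le\kappa_0|\mathcal P|/n+z_n^2$ for every $E=E_i$ with $|E|\le1/2$ and every $E$-admissible $\mathcal P$.

If $|E_i|>1/2$, put $\hat\lambda_i=0$. Otherwise let $\hat\lambda_i$ be the function $U$ that minimizes

$$\|\tilde\lambda-U\|_{E_i^c}^2+4\kappa_0|\mathcal P|/n \tag{6}$$

over all $E_i$-admissible $\mathcal P$ and all $U\in V_{\mathcal P}$. The fitted polynomials extend across the deleted blocks, so $\hat\lambda_i$ is defined on the whole interval.

**Lemma 4**
On $\mathcal E$, for every $i$,

$$\|\hat\lambda_i-\lambda\|\le C_*\|e_G\|_{E_i^c}+C\big(\rho_0+|E_i|^{\sigma+1/2}\big).$$

The same construction estimates the subdensity. Suppose that $f^*\in\mathcal H$ and $y(1)\ge y_*$, and replace $\tilde y$ by 1. The proofs of Lemmas 3 and 4 then apply to $f^*$, with $\bar y=1$ and $b_1=0$. The fit with $i=0$, truncated to $[0,M]$, has MISE at most $C\rho_0^2$. For $f^*\in C^m$ with $m<q$, this replaces (1) by $\mathcal O(n^{-2m/(2m+1)}+\Delta^{2m})$, without knowledge of $m$. A bound of this kind is to be expected from the results for uncensored binned data. The new phenomena concern $\lambda$ and $f$.

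### 2.4 Estimating the hazard rate and the density

Fix $\varepsilon\in[1/n,1]$. Among the indices with $2^{-i}\ge\varepsilon$, select the largest $i$ such that

$$\|\hat\lambda_j-\hat\lambda_{j-1}\|\le3\kappa_12^{-j}\qquad\text{for all }1\le j\le i, \tag{7}$$

where $\kappa_1$ is the structural constant in (10) below. Let $\hat\lambda^{[\varepsilon]}$ be the selected fit, truncated to $[0,M]$. We use two values of $\varepsilon$, namely $1/n$ and

$$\varepsilon_*=\min(1,\Delta\log K+z_n).$$

Each problem (6) is solved by one pass up the dyadic tree. Given the first $q$ moments of $\tilde\lambda$ on each block, the whole calculation takes $\mathcal O(K\log n)$ operations.

The next three theorems hold for all $n\ge1$ and all $K=2^N$.

**Theorem 1**
For every profile $w$,

$$\mathcal R(\mathcal G[w])\asymp n^{-2s/(2s+1)}+\Delta^{2s'}+\Omega(w).$$

The estimator $\hat\lambda^{[1/n]}$, which does not depend on $s,p,R$ or $w$, attains this order. More precisely, for every $\lambda\in\mathcal H$ and $G\in\mathcal G$,

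$$\mathbb E\|\hat\lambda^{[1/n]}-\lambda\|^2\le C\big\{n^{-2s/(2s+1)}+\Delta^{2s'}+\Omega(w(G))\big\}.$$

**Theorem 2**
For $1\le\gamma\le q$, $1\le r\le\infty$ and $Q>0$,

$$\mathcal R(\mathcal G(\gamma,r,Q))\asymp n^{-2s/(2s+1)}+\Delta^{2s'}+\Delta^{2\gamma\theta}.$$

(a) If $\gamma=1$ or $r\ge2$, this order is attained by $\hat\lambda^{[\varepsilon_*]}$, which depends on none of $s,p,R,\gamma,r,Q$.

(b) If $\gamma>1$ and $r<2$, it is attained by an estimator that depends on $\gamma,r,Q$ but not on $s,p,R$.

The range in part (a) cannot be enlarged when $q$ is allowed to be large.

**Theorem 3**
Let $\gamma>1$, $1\le r<2$ and $\max[\gamma,1/\{r(\gamma-1)\}]\le s_1<s_2<q$. Put $\theta_i=(s_i+1/2)/(s_i+1/r)$. Every estimator has maximal MISE at least $c\Delta^{2\gamma\theta_1}$ on one of the classes

$$\mathcal H(s_1,\infty,R)\times\mathcal G(\gamma,\infty,Q),\qquad \mathcal H(s_2,\infty,R)\times\mathcal G(\gamma,r,Q).$$

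For $n\ge K^{3\gamma}$, Theorem 2 shows that the minimax risks of these two classes have orders $\Delta^{2\gamma}$ and $\Delta^{2\gamma\theta_2}$. Since $\theta_1<\theta_2<1$, every estimator loses a power of $\Delta$ on at least one of them.

**Proposition 1**
Theorems 1–3 also hold for estimation of the density $f$ on $[0,1]$, over the same classes of $\lambda$ and $G$. The upper bounds are attained by $\hat f(t)=\hat\lambda(t)\exp(-\int_0^t\hat\lambda)$.

## 3 Examples

Take $p=\infty$ and $s\ge1$. The table gives the order of the terms in $\Delta$, and the order of $K$ that is necessary and sufficient for the rate $n^{-2s/(2s+1)}$ of exact data.

| Censoring | Cost of binning | Bins needed | Case $s=2$ |
|---|---|---|---|
| Arbitrary | $\Delta^{(2s+1)/(s+1)}$ | $n^{2s(s+1)/(2s+1)^2}$ | $n^{12/25}$ |
| Density in a ball of $L^2$ or $L^\infty$ | $\Delta^2$ | $n^{s/(2s+1)}$ | $n^{2/5}$ |
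| $G$ in a Hölder ball of order $\gamma\ge s$ | $\Delta^{2s}$ | $n^{1/(2s+1)}$ | $n^{1/5}$ |
| At a bounded number of unknown times | $\Delta^{2s}$ | $n^{1/(2s+1)}$ | $n^{1/5}$ |

The first three rows follow from Theorem 2. The last covers, for example, a trial in which a few cohorts are each censored at a fixed time. There only boundedly many $w_k(G)$ are nonzero, so $\Omega(w(G))\le C\Delta^{2s+1}$, and Theorem 1 applies.

Every exponent in the third column is less than $1/2$. The choice $\Delta=n^{-1/2}$ adopted by Antoniadis *et al.* (1999) therefore retains enough information under any $G\in\mathcal G$.

## Conclusion

The binning term in (1) has been replaced by the exact order of the minimax risk for the hazard rate and the density. That order depends on how concentrated and how smooth the censoring is. We have also identified the pairs $(\gamma,r)$ over which adaptation is possible.

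The results have some limits. The estimators use $q$, $M$ and $\eta$, and their tuning constants have not been optimized or tested numerically. The optimality in Theorem 1 is over classes that ignore the order of the bins, so a particular arrangement of the censoring may be easier. The estimator in Theorem 2(b) is a theoretical construction.

## Appendix

### Proof of Lemma 1

By Whitney's theorem (DeVore and Lorentz, 1993, Chapter 12), there are functions $g_j$, polynomial of degree less than $q$ on each dyadic interval of length $2^{-j}$, with $\|g-g_j\|_p\le C_*\omega_q(g,2^{-j})_p$. By equivalence of norms on polynomials, for $|I|=2^{-j}$,

$$e_I(g)\le\sum_{i\ge j}\sup_I|g_{i+1}-g_i|\le C_*\sum_{i\ge j}2^{i/p}\|g_{i+1}-g_i\|_{L^p(I)} .$$

Minkowski's inequality bounds the $p$-norm over $I$ by $C\sum_{i\ge j}2^{-i\sigma}\le C2^{-j\sigma}$. The last assertion follows from Hölder's inequality if $p\ge2$, and from monotonicity of sequence norms if $p<2$. ∎

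### Proof of Lemma 2

(a) Put $L=n^{1/(2s+1)}$. If $p\ge2$, take a uniform partition with a number of cells of order $\min(L,K/d)$ and apply Lemma 1.

If $p<2$, start from $(0,1]$ and bisect $I$ whenever $|I|>d\Delta$ and $|I|e_I(\lambda)^2>1/n$. By Lemma 1, the number of intervals of length $2^{-j}$ that are bisected is at most

$$\min\{2^j,\ C(n^{1/2}2^{-js'})^p\}.$$

Both expressions have order $L$ at $2^j=L$, so summation gives $|\mathcal P|\le CL$. Cells longer than $d\Delta$ contribute at most $|\mathcal P|/n$ to $\mathcal A^2$. The others contribute at most $C\Delta^{2s'}$, by Lemma 1.

(b) Start from $(0,1]$. Bisect $I$ if $I\notin\mathcal P$ and each half of $I$ is at most half covered by $E$. The resulting partition $\mathcal P'$ is admissible and coarser than $\mathcal P$. A cell of $\mathcal P'$ that is not in $\mathcal P$ is more than one quarter covered by $E$. Such cells therefore have total length at most $4|E|$, which proves the inequality.

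(c) Remez's inequality (Borwein and Erdélyi, 1995, Theorem 5.1.1) implies that a polynomial of degree less than $q$, bounded by 1 on a subset of $I$ of measure at least $|I|/4$, is bounded by $C_*$ on $I$. By Markov's inequality, $U^2$ is at most twice its average over $I\setminus E$ on such a subset. Since $|I\setminus E|\ge|I|/2$, the claim follows. ∎

### Proof of Lemma 3

*Interpolation error.* Put

$$\pi_k=\int_{J_k}f^*\le M\Delta,\qquad \bar f^*=\sum_k\pi_k\chi_k,\qquad \bar y=\max(\mathcal Iy,y_*),\qquad \bar\lambda=\bar f^*/\bar y .$$

We have $\|\chi_k\|_\infty\le C_*/\Delta$. On each block, the maps $f^*\mapsto\bar f^*$ and $y\mapsto\mathcal Iy$ are bounded by $C_*$ in the supremum norm and reproduce polynomials of degree less than $d$.

Let $B$ have left endpoint $t_0$. Let $P_1$ and $P_2$ be the best approximations of $\lambda$ and $1-G$ on $B$. They are bounded by $2M$ and 2. Put

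$$P_3(t)=S(t_0)\sum_{i<q}\frac1{i!}\Big(-\int_{t_0}^tP_1\Big)^i .$$

Then $|S-P_3|\le C_*\{e_B(\lambda)+\Delta^q\}$ on $B$. The polynomials $P_2P_3$ and $P_1P_2P_3$ have degree at most $q^2+q-2<d$. They approximate $y$ and $f^*$ within $C_*\{e_B(G)+e_B(\lambda)+\Delta^q\}$.

Moreover $|\bar y-y|\le|\mathcal Iy-y|$, and $\bar\lambda-\lambda=\{\bar f^*-f^*+\lambda(y-\bar y)\}/\bar y$. Hence

$$|\bar\lambda-\lambda|\le C_*\{e_B(G)+e_B(\lambda)+\Delta^q\}\quad\text{on }B. \tag{8}$$

*Stochastic error.* Let $V=\sum_Bv_B$ and $\hat V=\sum_B\hat v_B$, and note that $1-V\ge y_*$. Given $W=(W_k)$, the $D_k$ are the cell counts of $n(1-\hat V)$ independent draws, with cell probabilities $\pi_k/(1-V)\le C_*\Delta$. Thus $\mathbb E(D_k\mid W)=n\varrho\pi_k$, where $\varrho=(1-\hat V)/(1-V)$. Define

$$\xi=\frac1{n\bar y}\sum_k(D_k-n\varrho\pi_k)\chi_k,\qquad\text{so that}\qquad\tilde\lambda=(\varrho\bar\lambda+\xi)\,\bar y/\tilde y .$$

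By Hoeffding's inequality, all the differences $\hat v_B-v_B$, $\hat V-V$ and $(y_n-y)(k\Delta)$ are at most $z_n$ in absolute value, except with probability $C_*/n$. By Bernstein's inequality,

$$\mathbb P(\|\xi\|_\infty>1)\le2Ke^{-c_*n\Delta}\le C_*/n .$$

Outside these exceptional events, (a) holds and $|\tilde\lambda-\bar\lambda-\xi|\le C_*z_n$. Together with (8) and Lemma 1, this gives (b).

*Projections.* Condition on $W$, which fixes $E=E_i$. For bounded $U$,

$$\langle\xi,U\rangle_{E^c}=\frac1n\sum_k(D_k-n\varrho\pi_k)U_k,\qquad U_k=\int_{E^c}\chi_kU/\bar y .$$

Here $|U_k|\le C_*\|U\|_\infty$ and $\Delta\sum_kU_k^2\le C_*\|U\|_{E^c}^2$. Bernstein's inequality gives, for $x>0$,

$$\mathbb P\big(\langle\xi,U\rangle_{E^c}\ge x\mid W\big)\le\exp\Big(-\frac{c_*nx^2}{\|U\|_{E^c}^2+x\|U\|_\infty}\Big). \tag{9}$$

Fix an admissible $\mathcal P$ and write $\Pi=\Pi_{\mathcal P,E}$. If $\|\xi\|_\infty\le1$, then $\int_{I\setminus E}(\Pi\xi)^2\le|I|$ on each cell, so $\|\Pi\xi\|_\infty\le C_*$ by Lemma 2(c). If also $\|\Pi\xi\|_{E^c}\ge x$, then $\Pi\xi/\|\Pi\xi\|_{E^c}$ belongs to

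$$\{U\in V_{\mathcal P}:\|U\|_{E^c}=1,\ \|U\|_\infty\le C_*/x\}.$$

This set contains a $1/2$-net for $\|\cdot\|_{E^c}$ with at most $5^{q|\mathcal P|}$ points. One of these points must satisfy $\langle\xi,U\rangle_{E^c}\ge x/2$. By (9),

$$\mathbb P\big(\|\xi\|_\infty\le1,\ \|\Pi\xi\|_{E^c}\ge x\mid W\big)\le5^{q|\mathcal P|}e^{-c_*nx^2}.$$

Take $x^2=\kappa_0|\mathcal P|/n+z_n^2$. There are at most $4^L$ partitions with $L$ cells. For a large enough structural $\kappa_0$, the sum over $\mathcal P$ is therefore at most $e^{-c_*\log^2n}$. Summing over $i$ proves (c). ∎

### Proof of Lemma 4

Write $E=E_i$. The case $|E|>1/2$ is trivial. Otherwise, Lemmas 1 and 2 give an admissible $\mathcal P$ and $g\in V_{\mathcal P}$ with

$$\|g-\lambda\|^2+|\mathcal P|/n\le C(\rho_0^2+|E|^{2\sigma+1}).$$

Let $\hat{\mathcal P}$ be the selected partition and put $U=\hat\lambda_i-g$. The function $U$ is piecewise polynomial on the common refinement, which is admissible and has at most $|\mathcal P|+|\hat{\mathcal P}|$ cells. Let $\Pi$ be the corresponding projection and put $b=b_1+b_2$. Comparing the values of (6) and using Lemma 3(c), we obtain

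$$\begin{aligned}\|U\|_{E^c}^2&\le2\langle\lambda-g+b,U\rangle_{E^c}+2\langle\Pi\xi,U\rangle_{E^c}+4\kappa_0(|\mathcal P|-|\hat{\mathcal P}|)/n\\&\le\tfrac12\|U\|_{E^c}^2+4\|\lambda-g+b\|_{E^c}^2+4z_n^2+8\kappa_0|\mathcal P|/n .\end{aligned}$$

Lemma 2(c) and Lemma 3(b) complete the proof. ∎

### Proof of the upper bounds in Theorems 1 and 2

*Preliminary reductions.* If $n$ or $K$ is bounded, then $\rho_0\ge c$ and the bounds are trivial. If bins were merged, the new width satisfies $\Delta\le2z_n^2$. For this width we have $\Omega\le\Delta$, $2\gamma\theta\ge1$ and $2s'>2s/(2s+1)$, so every term in the bounds is $\mathcal O(n^{-2s/(2s+1)})$. We may thus assume $d\le K\le n/\log^2n$.

The complement of $\mathcal E$ contributes at most $C_*/n$ to the MISE of an estimator with values in $[0,M]$. We therefore work on $\mathcal E$.

*The selection rule.* Suppose that $\|\hat\lambda_i-\lambda\|\le\kappa_12^{-i}$ whenever $2^{-i}\ge x$, where $x\ge\varepsilon$. We claim that the error of the final estimator is at most $C_*x$. This is clear if $x>1$. Otherwise let $i^*$ be the largest index with $2^{-i^*}\ge x$. Condition (7) holds up to $i^*$, so the selected index is at least $i^*$. Summing the increments after $i^*$ bounds the error by $4\kappa_12^{-i^*}\le8\kappa_1x$.

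*Theorem 1.* Write $w=w(G)$ and $\Omega=\Omega(w)$. The indices with $w_k>(k\Delta)^\sigma$ form an initial segment $1,\dots,k_0$, possibly empty. Hence

$$(k_0\Delta)^{2\sigma+1}\le(2\sigma+1)\Omega,\qquad\Delta\sum_{k>k_0}w_k^2\le\Omega .$$

Let $E^\circ$ be the union of the blocks containing the $k_0$ bins of largest $G$-probability. By (5), the Cauchy–Schwarz inequality and Lemma 3(a), the norm of $\hat v$ outside $E^\circ$ is at most $d\,\Omega^{1/2}+z_n$.

Among unions of a given number of blocks, taking the largest $\hat v_B$ minimizes the remaining norm. So if $2^{-i}\ge d\,\Omega^{1/2}+z_n$, then $|E_i|\le|E^\circ|\le dk_0\Delta$. Also, (5) gives $\|e_G\|_{E_i^c}\le e^M(2^{-i}+z_n)$. By Lemma 4 there are a structural $\kappa_1$ and a constant $C$ such that

$$\|\hat\lambda_i-\lambda\|\le\kappa_12^{-i}\qquad\text{whenever }2^{-i}\ge C(\rho_0+\Omega^{1/2}). \tag{10}$$

The selection rule now yields

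$$\mathbb E\|\hat\lambda^{[\varepsilon]}-\lambda\|^2\le C\{\rho_0^2+\Omega(w(G))+\varepsilon^2\}. \tag{11}$$

Take $\varepsilon=1/n$ and note that $\Omega$ is nondecreasing in each $w_k$.

*Theorem 2(a), with $\gamma=1$ and $r<2$.* We have $\Delta\sum_kw_k^r\le C\Delta^r$. This is immediate for $r=1$, and follows from Hölder's inequality for $r>1$. Hence $w_k\le C\Delta(k\Delta)^{-1/r}$. Split the sum in (3) at $k\Delta=u:=\Delta^{1/(\sigma+1/r)}$ to obtain

$$\Omega\le u^{2\sigma+1}+C(\Delta u^{-1/r})^{2-r}\Delta^r\le C\Delta^{2\theta}.$$

Since $\theta<1$, we also have $\varepsilon_*\le C(\Delta^\theta+\rho_0)$. Now apply (11).

*Theorem 2(a), with $r\ge2$.* Whenever $\gamma>1/r$, Lemma 1 applied to $G$ gives

$$\|e_G\|_r\le C\Delta^\gamma, \tag{12}$$

where $C$ depends only on $q,\gamma,r,Q$. When $r\ge2$, the function $G$ has a density with $\|G'\|\le C$. For $\gamma>1$ this is the embedding of $B^\gamma_{r,\infty}$ in the first order Sobolev space.

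It follows from (5) that $\|\hat v\|\le C\Delta+z_n$. As $\|\hat v\|\le1$, we get $\|\hat v\|\le\varepsilon_*$ once $K$ exceeds a constant. All the sets $E_i$ used by the estimator are then empty. Lemma 4 and (12) bound the error by $C(\rho_0+\Delta^\gamma)$.

*Theorem 2(b).* By (12), $\|b_1\|_r\le\mu:=C\Delta^\gamma$, with a constant that does not involve $s,p,R$. For $\beta=2^{-i}\in[1/n,1]$, define $u$ by $\mu u^{1/2-1/r}=\beta$. Call a continuous function $g$ *feasible* if:

1. $\mathcal A(g,\mathcal P)\le\beta$ for some $\mathcal P$ with $|\mathcal P|\le n\beta^2$;
2. $u\,e_I(g)^2\le\beta^2$ for all dyadic $I$ with $|I|\le4u$;
3. there is a function $b'$ with $\|b'\|_r\le\mu$ such that $\|\Pi_{\mathcal P}(\tilde\lambda-g-b')\|\le(2+\sqrt{2\kappa_0})\beta$ for all $\mathcal P$ with $|\mathcal P|\le2n\beta^2$.

Let $\check\lambda_i$ be any feasible function, or zero if there is none. The table takes finitely many values, so measurability is automatic.

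Suppose that $\beta\ge C(\rho_0+\Delta^{\gamma\theta})$ with $C$ large. Then $u\le\min\{1/2,\Delta^{\gamma/(\sigma+1/r)}\}$, and so $u^{2\sigma+1}\le\Delta^{2\gamma\theta}$. The true $\lambda$ is feasible. Indeed, the three conditions follow respectively from Lemma 2(a), Lemma 1, and Lemma 3 with $b'=b_1$.

Put $H=\check\lambda_i-\lambda$. Let $\mathcal P$ be the common refinement of the partitions given by condition 1 for $\check\lambda_i$ and $\lambda$, so that $\mathcal A(H,\mathcal P)\le2\beta$. Let $b'$ be the function in condition 3 for $\check\lambda_i$, and put $H_1=\Pi_{\mathcal P}(b_1-b')$. Condition 3 for the two functions gives $\|\Pi_{\mathcal P}H-H_1\|\le C_*\beta$. Hence $\|H-H_1\|\le C_*\beta$.

By scaling on each cell, $\Pi_{\mathcal P}$ has a structurally bounded norm on $L^r$. Thus $\|H_1\|_r\le\mu':=C_*\mu$. The set $E=\{|H_1|>\mu'u^{-1/r}\}$ has measure at most $u$, and

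$$\|H_1\|_{E^c}^2\le(\mu'u^{-1/r})^{2-r}(\mu')^r\le C_*\beta^2 .$$

So $\|H\|_{E^c}\le C_*\beta$. By Lemma 2(b) and condition 2, there is an $E$-admissible $\mathcal P'$ with $\mathcal A(H,\mathcal P')^2\le20\beta^2$. Choose $U\in V_{\mathcal P'}$ with $\|H-U\|\le5\beta$. Lemma 2(c) gives

$$\|H\|\le5\beta+C_*\|U\|_{E^c}\le\kappa_2\beta,$$

where $\kappa_2$ is structural. Applying the selection rule to the $\check\lambda_i$, with $\kappa_2$ in place of $\kappa_1$ and $\varepsilon=1/n$, proves (b). ∎

### Proof of the lower bounds in Theorems 1 and 2

If two pairs $(\lambda_0,G_0)$ and $(\lambda_1,G_1)$ give the table the same law, every estimator has MISE at least $\|\lambda_1-\lambda_0\|^2/4$ at one of them. It suffices to bound each of the three terms separately.

Fix nonzero smooth functions $\varphi$ and $\psi$, compactly supported in $(0,1)$, with $|\varphi|\le1$, $\int\varphi=0$ and $\psi\ge0$. Let $\varphi_I$ and $\psi_I$ be their affine copies on an interval $I$, with the same height. Then

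$$\omega_q(\varphi_I,t)_p\le C|I|^{1/p}\min\{1,(t/|I|)^q\}.$$

A signed sum over a uniform partition of mesh $h$ has modulus at most $C\min\{1,(t/h)^q\}$. For a small enough $c_0>0$, the following functions therefore belong to $\mathcal H$ and take values in $[M/4,M]$:

$$\frac M2+c_0h^s\sum_{|I|=h}\pm\varphi_I,\qquad\frac M2+c_0a\varphi_{(0,h]},\qquad\frac M2+c_0\sum_{j=1}^{N+1}\alpha_j\varphi_{(2^{-j},2^{1-j}]}. \tag{13}$$

Here $0\le a\le h^\sigma$ and $0\le\alpha_j\le2^{-j\sigma}$. For the last function we use $\sum_j2^{-js}\min\{1,(2^jt)^q\}\le Ct^s$, which holds because $0<s<q$.

*The first two terms.* Take $G=0$ on $[0,1]$, which belongs to every class considered. For hazard rates in $[M/4,M]$, the Kullback–Leibler divergence between the laws of $\min(X,1)$ is

$$\int_0^1e^{-\Lambda_0}\{\lambda_0\log(\lambda_0/\lambda_1)-\lambda_0+\lambda_1\}\le\frac4M\|\lambda_1-\lambda_0\|^2 .$$

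Use the first family in (13) with $h=1/\lceil n^{1/(2s+1)}\rceil$. Changing one sign gives a divergence of at most $C$ for the whole sample. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives the lower bound $cn^{-2s/(2s+1)}$.

With $h=\Delta$ and $a=\Delta^\sigma$, the first two functions in (13) have the same integral over every bin as the constant $M/2$. They give the table the same law as that constant. This yields the lower bounds $c\Delta^{2s}$ and $c\Delta^{2\sigma+1}$, and hence $c\Delta^{2s'}$.

*Hiding a change of hazard rate in the censoring.* Let $\lambda_0,\lambda_1$ be smooth, with values in $[M/4,M]$ and $\|\lambda_1-\lambda_0\|_\infty\le1/4$. Let $G_0$ be absolutely continuous on $[0,1]$, with $G_0(0)=0$ and $G_0(1)\le(1-\eta)/2$. Put $y_0=e^{-\Lambda_0}(1-G_0)$ and $a_k=\sup_{J_k}|\lambda_1-\lambda_0|$. Define $G_1$ on $[0,1]$ by

$$1-G_1=e^{\Lambda_1}\Big(y_0+\sum_k\nu_k\psi_{J_k}\Big),\qquad\nu_k=\frac{\int_{J_k}(\lambda_0-\lambda_1)y_0}{\int_{J_k}\lambda_1\psi_{J_k}} . \tag{14}$$

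Then $G_1(0)=0$ and $|\nu_k|\le C_*a_k$. Differentiation gives

$$|G_1'-G_0'e^{\Lambda_1-\Lambda_0}|\le C_*a_k/\Delta\quad\text{a.e. on }J_k.$$

Consequently there is a structural $c_*>0$ such that

$$a_k\le c_*\Delta\inf_{J_k}G_0'\ \text{ for all }k\qquad\Longrightarrow\qquad0\le G_1'\le2G_0'. \tag{15}$$

In that case $G_1\in\mathcal G$, after any extension to a cdf. The function $y_1=e^{-\Lambda_1}(1-G_1)$ agrees with $y_0$ at every grid point. The choice of $\nu_k$ gives $\int_{J_k}\lambda_1y_1=\int_{J_k}\lambda_0y_0$. The failure probabilities of the bins therefore agree and, by subtraction, so do the withdrawal probabilities. The two tables have exactly the same law.

*The term $\Omega(w)$.* Let $c_1=(1-\eta)/2$ and $G_0'=c_1w_k/\Delta$ on $J_k$. Take $\lambda_0=M/2$, and let $\lambda_1$ be the last function in (13) with

$$\alpha_j=\min(w_{K2^{1-j}},2^{-j\sigma}).$$

A bin $J_k$ that meets $(2^{-j},2^{1-j}]$ has $k\le K2^{1-j}$. Thus $a_k\le c_0w_k$, and (15) applies for small $c_0$. Both $G_0$ and $G_1$ give probability at most $w_k$ to $J_k$, so both lie in $\mathcal G[w]$. Grouping the terms of (3) over the ranges $K2^{1-j}\le k<K2^{2-j}$ gives

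$$\Omega(w)\le C\sum_{j=1}^{N+1}2^{-j}\alpha_j^2\le C\|\lambda_1-\lambda_0\|^2 .$$

This completes the proof of Theorem 1.

*The term $\Delta^{2\gamma\theta}$.* We need two observations. Let $h\in[\Delta,1]$ be a power of $1/2$, and let $0<a\le1$ satisfy $ah^{1/r}\le\Delta^\gamma$.

First, suppose that $g$ is smooth, that $g'$ vanishes outside $[0,2h]$, and that $|g^{(j)}|\le a\Delta^{-j}$ for $1\le j\le q$. Bounding differences by the first derivative, or by the derivative of order $\lceil\gamma\rceil$, gives

$$\omega_{\lceil\gamma\rceil}(g,t)_r\le Cah^{1/r}\min\{t/\Delta,(t/\Delta)^{\lceil\gamma\rceil}\}\le Ct^\gamma. \tag{16}$$

Second, suppose that $\lambda_1-\lambda_0=\pm c_0a\varphi_{(0,h]}$. Suppose also that $\lambda_0,\lambda_1,G_0$ are smooth, with $j$th derivatives at most $C\Delta^{-j}$ for $j\le q$. By (14),

$$G_1-G_0=(1-G_0)(1-e^{\Lambda_1-\Lambda_0})-e^{\Lambda_1}\sum_k\nu_k\psi_{J_k}.$$

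This vanishes outside $[0,h]$, because $\int\varphi=0$. By Leibniz's rule its $j$th derivative is at most $Cc_0a\Delta^{-j}$. Hence (16) gives

$$\omega_{\lceil\gamma\rceil}(G_1-G_0,t)_r\le Cc_0t^\gamma. \tag{17}$$

If $r\ge2$, take $h=1$ and $a=\Delta^\gamma$. If $r<2$, let $h$ be the largest power of $1/2$ not exceeding $\Delta^{\gamma/(\sigma+1/r)}$, and take $a=h^\sigma$. In both cases

$$a\le h^\sigma,\qquad ah^{1/r}\le\Delta^\gamma,\qquad a^2h\asymp\Delta^{2\gamma\theta}.$$

If $h<\Delta$, then $a^2h\le\Delta^{2s'}$ and the bound has already been proved. So assume $h\ge\Delta$.

Let $\phi$ be smooth with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Set

$$G_0'(t)=c_1(a/\Delta)\phi(t/h),\qquad\lambda_0=M/2,\qquad\lambda_1=M/2+c_0a\varphi_{(0,h]} .$$

Since $ah\le\Delta^\gamma\le\Delta$, we have $G_0(1)\le2c_1$. By (16), we can fix $c_1\le(1-\eta)/4$ so small that $G_0\in\mathcal G(\gamma,r,Q/2)$. For small $c_0$, (15) and (17) then give $G_1\in\mathcal G(\gamma,r,Q)$. The two tables have the same law, and $\|\lambda_1-\lambda_0\|^2\asymp a^2h$. This completes the proof of Theorem 2. ∎

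### Proof of Theorem 3

Let $h$ be the largest power of $1/2$ not exceeding $\Delta^{\gamma/(s_1+1/r)}$, and put $a=h^{s_1}$. Then $ah^{1/r}\le\Delta^\gamma$. The condition $s_1\ge\gamma$ gives $h\ge\Delta$, and the condition $s_1(\gamma-1)\ge1/r$ gives $a\le\Delta$. Take

$$\lambda_0=M/2+c_0a\varphi_{(0,h]},\qquad\lambda_1=M/2,\qquad G_0(t)=(1-\eta)t/2 .$$

Since $\lceil\gamma\rceil\ge2$, the relevant moduli of $G_0$ vanish. So $(\lambda_0,G_0)$ lies in the first class when $c_0$ is small.

Define $G_1$ by (14). As $a\le\Delta$, condition (15) holds for small $c_0$. By (17), the pair $(\lambda_1,G_1)$ then lies in the second class. The two tables have the same law, and

$$\|\lambda_1-\lambda_0\|^2\asymp h^{2s_1+1}\asymp\Delta^{2\gamma\theta_1}.\qquad∎$$

### Proof of Proposition 1

If $0\le\hat\lambda\le M$, then $\|\exp(-\int_0^\cdot\hat\lambda)-S\|_\infty\le\|\hat\lambda-\lambda\|$. Hence $\|\hat f-f\|\le(1+M)\|\hat\lambda-\lambda\|$, which transfers the upper bounds.

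Conversely, given any estimator $\hat f$, put $\hat S(t)=\max(1-\int_0^t\hat f,e^{-M})$ and $\hat\lambda=\hat f/\hat S$. Then $\|\hat S-S\|_\infty\le\|\hat f-f\|$ and $\hat\lambda-\lambda=\{\hat f-f+\lambda(S-\hat S)\}/\hat S$. Hence $\|\hat\lambda-\lambda\|\le e^M(1+M)\|\hat f-f\|$, which transfers the lower bounds. ∎
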